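# THE COST OF MERGING SEVERAL REVERSE CONVEX CONSTRAINTS THROUGH THEIR SUM AND MAXIMUM

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

This paper is concerned with the number of function evaluations needed to solve the problem

$$\text{(P)}\qquad \text{Minimize } f(x),\ \text{ s.t. } x\in D,\ g_1(x)\le 0,\dots,g_m(x)\le 0,$$

where $f$ is convex, $D\subset R^n$ is compact and convex, and the $g_i$ are concave. Constraints of the last kind are called *reverse convex*.

Early studies of such constraints include Ueing [12] and Hillestad and Jacobsen [7]. For $m=1$, Tuy [11] gave an outer approximation method that converges under a stability condition, and Thach [10] gave one that needs no such condition. For $m>1$ Thach, following Tuy, forms the concave functions

$$p(x)=\sum_i g_i(x),\qquad q(x)=\min_j\sum_{i\ne j}g_i(x). \tag{1}$$

Their difference is $g=\max_i g_i$, so the $m$ constraints can be replaced by $p(x)\le t\le q(x)$. The apparent price is the single variable $t$. However, a method applied to the converted problem sees the constraints only through $p$ and $q$, that is, through their sum and their maximum.

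Our purpose is to determine how fast any such method can be. We fix $n\ge2$, take 1-Lipschitz data with $D\subset[-1,1]^n$, and allow a small error $\varepsilon$ in the objective and the constraints. In the *linear case*, $f$ is a given linear function and $D$ is a given polytope with a bounded number of defining inequalities. The number of evaluations required in the worst case is as follows.

| | linear case | general case |
|---|---|---|
| $m\le 2$ | $O(\log^3(1/\varepsilon))$ | $\varepsilon^{-(n-1)/2}$ |
| $3\le m\le n+1$ | $\varepsilon^{-(m-2)/2}$ | $\varepsilon^{-(n-1)/2}$ |
| $m\ge n+2$ | $\min\{(m/\varepsilon)^{n/2},\varepsilon^{-n}\}$ | $\min\{(m/\varepsilon)^{n/2},\varepsilon^{-n}\}$ |

Every entry except the first is a lower bound, valid also for randomized methods. A deterministic method attains it within a constant factor in the last row, and within a factor $O(\log(1/\varepsilon))$ in the other rows.

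In contrast, the linear case can be solved with $O(m^{n+2}\log(1/\varepsilon))$ evaluations if each of them reports only the *index* of a constraint violated by more than $\varepsilon$, or that there is none. For every fixed $m\ge3$, the conversion thus turns a problem of logarithmic cost into one whose cost is a power of $1/\varepsilon$. In the general case it raises the exponent exactly when $m\ge n+2$.

We know of no earlier lower bound for the information (1). The closest results known to us are the following. Pirani [9] bounds the iterations of a cutting plane method for a difference of convex functions by $O(\varepsilon^{-d/2})$, where $d$ depends on the decomposition. Bei, Chen and Zhang [2] solve unknown *linear* inequalities from indices of violated constraints, in polynomial time for fixed dimension. Our last theorem treats concave inequalities, with a number of evaluations that is linear in the number of digits required.

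Section 2 establishes the lower bounds. Section 3 describes a solution method and Section 4 estimates its cost. Section 5 treats the case where an index is reported, and Section 6 discusses the scope of the results. The Appendix illustrates the construction.

## 2. REDUCTION TO A SEARCH PROBLEM

Let $X=[-1,1]^n$, $n\ge2$, and $D=\{x\in X: h(x)\le0\}$. We assume throughout:

(i) The functions $f,h,-g_1,\dots,-g_m$ are convex on $R^n$, with Lipschitz constant 1 for the Euclidean norm;

(ii) Problem (P) has a feasible point.

Denote the optimal value by $\alpha$. An *$\varepsilon$-solution* is a point $x\in X$ such that

$$h(x)\le\varepsilon,\qquad g(x)\le\varepsilon,\qquad f(x)\le\alpha+\varepsilon .$$

In the linear case $D\subset X$ is given by at most $\nu$ linear inequalities, where $\nu\ge2n$ is fixed, and we require $x\in D$.

A *trial* at a point of $R^n$ returns the values and subdifferentials of $f,h,-p,-q$ there. Our own methods use just one subgradient of each. A method chooses its trials adaptively, and only trials are counted. Unless stated otherwise, constants depend on $n$ and $\nu$ alone, and $0<\varepsilon\le\varepsilon_0$ for a sufficiently small constant $\varepsilon_0$.

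We start from a standard principle (cf. [8]).

PROPOSITION 1. *Consider problems indexed by a finite set $Z$, all with the same $f$ and $h$. Suppose there are pairwise disjoint closed sets $E_z$ and concave functions $p_0,q_0$ such that, in problem $z$, we have $p=p_0$ and $q=q_0$ outside $E_z$, and every $\varepsilon$-solution lies in $E_z$. If a method with at most $N$ trials finds an $\varepsilon$-solution of each problem with probability at least $1/2$, then $N\ge|Z|/2-1$.*

*Proof.* We may suppose $N<|Z|$. Fix the random choices of the method and answer its trials according to $p_0,q_0$. These answers are correct for at least one of the problems, so the run is well defined. The trial points and the output meet at most $N+1$ of the sets $E_z$. For every other $z$ the method runs in the same way on problem $z$, and fails. Averaging gives $(N+1)/|Z|\ge1/2$. □

A concave function cannot have a small interior dip, so an individual $g_i$ cannot hide an interior feasible point. The idea is to create the dip with $d+1$ constraints whose maximum changes only locally, and to cancel their trace in the sum by constraints that are never binding.

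THEOREM 1. *Suppose that a method, possibly randomized, makes at most $N$ trials and finds an $\varepsilon$-solution of every problem under consideration with probability at least $1/2$.*

*a) If $m\ge3$ and $d=\min\{m-2,n\}$, then in both the linear and the general case*

$$N\ge c\,\min\{m/\varepsilon,\ \varepsilon^{-2}\}^{d/2}.$$

*b) In the general case, $N\ge c\,\varepsilon^{-(n-1)/2}$ for every $m\ge1$.*

*For $m\le n+1$ these bounds hold even if $\alpha$ is given in advance.*

*Proof.* a) Put $r=m-d-1$, so that $r\ge1$ and $r\ge m/(n+2)$. Let

$$\kappa=\frac{\min\{m,1/\varepsilon\}}{4(n+2)^3},\qquad \rho=\sqrt{10\varepsilon/\kappa}.$$

We take $\varepsilon_0$ so small that $n\rho<1/2$. Define convex $C^1$ functions $\gamma,\Gamma$ of one variable as follows. Both vanish near $-\infty$. The second derivative of $\gamma$ is $\kappa$ on $[0,\rho]$ and zero elsewhere, and that of $\Gamma$ is $\kappa$ on $[-n,n]$ and zero elsewhere. Then $\gamma(\rho)=5\varepsilon$.

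Let $a_1,\dots,a_{d+1}$ be the vertices of a regular simplex inscribed in the unit sphere of $R^d$. Its inradius is $1/d$, so

$$\min_i\langle a_i,v\rangle\le-|v|/d\qquad(v\in R^d). \tag{2}$$

Take $D=X$ and $f(x)=x_n$. Write $y=(x_1,\dots,x_d)$ and $u(x)=\varepsilon(3-4x_n)$. For $z\in(-1/2,0)^d$ set

$$\gamma_i(x)=\gamma(\rho+\langle a_i,y-z\rangle),\qquad \Gamma_i(x)=\Gamma(\langle a_i,y\rangle),$$

and define

$$g_i=u-\gamma_i\quad(i\le d+1),\qquad g_j=u-5\varepsilon-\frac1r\sum_{i=1}^{d+1}(\Gamma_i-\gamma_i)\quad(j>d+1). \tag{3}$$

As a function of $\langle a_i,y\rangle$, the function $\gamma_i$ is curved only on the interval $[\langle a_i,z\rangle-\rho,\langle a_i,z\rangle]$, which lies in $[-n,n]$. Hence $\Gamma_i-\gamma_i$ is convex and nonnegative, with Lipschitz constant $2n\kappa$. All the functions (3) are therefore concave. Their Lipschitz constants are at most

$$4\varepsilon+\max\{\kappa\rho,\ 2n(d+1)\kappa/r\}\le4\varepsilon+1/2\le1 .$$

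Adding the functions (3) gives

$$p=mu-5r\varepsilon-\sum_i\Gamma_i ,$$

which does not depend on $z$. By (2) we have $\min_i\gamma_i\le\gamma(\rho)=5\varepsilon$, so the maximum is always attained among the first $d+1$ functions:

$$g(x)=u(x)-\gamma\big(\rho+\min_i\langle a_i,y-z\rangle\big)\ \ge\ u(x)-5\varepsilon=-2\varepsilon(1+2x_n). \tag{4}$$

Equality holds when $y=z$. By (2) again, $g=u$, and hence $q=p-u$, outside

$$E_z=\{x:|y-z|\le d\rho\}.$$

It follows from (4) that $-1/2\le\alpha\le0$, and that $\alpha=-1/2$ when $d<n$. An $\varepsilon$-solution has $x_n\le\varepsilon$, hence $u(x)>\varepsilon$, and so lies in $E_z$. We can choose $c\rho^{-d}$ points $z$ with disjoint sets $E_z$. Proposition 1 gives the bound.

b) Here the usual spherical caps suffice. Take $f=0$, $h(x)=|x|-1$, and for a unit vector $z$ let every $g_i$ equal

$$1+3\varepsilon-\max\{1,\ |x|,\ \langle z,x\rangle+3\varepsilon\}.$$

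The point $z$ is feasible. Let $E_z$ be the set where the third term attains the maximum. Outside $E_z$ the data do not depend on $z$, and $h\le\varepsilon$ implies $g\ge2\varepsilon$. For $x\in E_z$, the point $\xi=x/\max\{1,|x|\}$ satisfies $\langle z,\xi\rangle\ge1-3\varepsilon$, whence $|\xi-z|^2\le6\varepsilon$. Thus there are $c\,\varepsilon^{-(n-1)/2}$ disjoint sets $E_z$, and Proposition 1 applies. □

*Remark 1.* The problems (3) satisfy the stability condition (v) of [10]: no zero of $g$ is a local minimum of $g$ over $D$. If $d<n$, or if the $\gamma$-term in (4) vanishes at the zero in question, then increasing $x_n$ lowers $g$. Otherwise the zero is an interior point of $X$ other than $z$, and near it $g$ is strictly concave along the ray from $z$. Note also that $p$, and the feasible point $(0,\dots,0,1)$, can be disclosed without affecting the bound.

## 3. SOLUTION METHOD

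The construction used $d+2$ constraints to hide a point in $d$ dimensions. We now show that $d+1$ constraints cannot do as much. The first step is a form of the basic solution property of reverse convex programs (cf. [7], [12]).

PROPOSITION 2. *The minimum of $g$ over a nonempty polytope $S$ is attained at a point $x^*$, in the relative interior of a face $F$, at which at least $\dim F+1$ of the $g_i$ equal $g(x^*)$.*

*Proof.* Take a minimizer $x^*$ of largest norm, and let $F$ be the face containing it in its relative interior. Let $I=\{i:g_i(x^*)=g(x^*)\}$, and choose supergradients $b_i$ of $g_i$ at $x^*$.

If $|I|\le\dim F$, there is $v\ne0$ parallel to $F$ for which the numbers $\langle b_i,v\rangle$, $i\in I$, have a common value $\beta$. Changing the sign of $v$ if necessary, we have either $\beta<0$, or $\beta=0$ and $\langle x^*,v\rangle\ge0$. A small step along $v$ lowers $g$ in the first case, and gives a minimizer of larger norm in the second. Both are impossible. □

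Thus either $\dim F\le m-2$, or $\dim F=m-1$ and all the $g_i(x^*)$ are equal. In the latter case

$$q(x^*)=(m-1)\,g(x^*). \tag{5}$$

This identity is the key to the method. The right value of the additional variable $t$ is far from zero only when the constraints hold with a proportionally large slack. It is therefore enough to try a geometric progression of values of $t$, with geometrically growing tolerances.

We also need to approximate convex sets economically. Put

$$\Lambda_1(\delta)=\log(2/\delta),\qquad \Lambda_k(\delta)=\delta^{-(k-1)/2}\quad(k\ge2).$$

The next fact is essentially known. The approximating polytope is that of Bronshtein and Ivanov [3], and successive refinement with this number of queries appears in [1]. We give a proof adapted to our model, in which an evaluation supplies a value and a subgradient.

PROPOSITION 3. *Let $H:R^k\to R$ be convex with Lipschitz constant $L\ge1$, let $Q$ be a given polytope in the ball $|x|\le R$, and let $0<\delta\le1$. With $O(\Lambda_k(\delta))$ evaluations of $H$ one can construct a polytope $T$, possibly empty, such that*

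$$\{x\in Q:H(x)\le0\}\subset T\subset\{x\in Q:H(x)\le\delta\}. \tag{6}$$

*The constant depends only on $k,L,R$.*

*Proof.* Let $K=\{x:|x|\le R+1,\ H(x)\le\delta/2\}$. One evaluation either shows that a point lies in $K$ or separates it from $K$. If the left side of (6) is nonempty, $K$ contains a ball of radius $\delta/(2L)$.

We first apply the shallow cut ellipsoid method ([4], Sections 3.3 and 4.6). After $O(\log(2/\delta))$ evaluations it either shows that $K$ has less volume than such a ball, in which case we take $T=\emptyset$, or yields affine coordinates in which

$$B\subset K\subset\lambda B .$$

Here $B$ is the unit ball and $\lambda$ depends only on $k$. We work in these coordinates.

Suppose we have a polytope $T$ with

$$K\subset T\subset(1+\eta)K. \tag{7}$$

Initially $T=[-\lambda,\lambda]^k$ and $\eta=\lambda\sqrt k$. We show how to halve $\eta$ with $O(\eta^{-(k-1)/2})$ evaluations. Put $\theta=1/(4\lambda\sqrt k)$.

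For any $z$ with $|z|=\lambda+1$, let $\psi(x)=|x-z|^2$, and let $\psi_K,\psi_T$ be its minima over $K$ and $T$. We claim that $O(1)$ evaluations yield a point $x_z\in K$ with

$$\psi(x_z)\le\psi_K+\theta\eta. \tag{8}$$

For $x\in T$ we have $x/(1+\eta)\in K$ and $\psi(x/(1+\eta))\le\psi(x)+A\eta$, where $A\ge1$ depends only on $k$. Hence $\psi_T\le\psi_K\le\psi_T+A\eta$. Let $\bar x$ minimize $\psi$ over $K$, and set

$$W=\{x\in T:\psi(x)\le\psi_T+2A\eta\},\qquad W'=(1-\sigma)\bar x+\frac{\sigma}{1+\eta}W,\qquad \sigma=\frac{\theta}{3A}.$$

By convexity, $W'\subset K$ and $\psi\le\psi_K+\theta\eta$ on $W'$. In particular $W'\subset W$. The body $W$ is known, and $W'$ occupies at least a fixed fraction of its volume.

Starting from $W$, cut repeatedly through the centroid of the remaining body. Use a hyperplane separating the centroid from $K$ if it lies outside $K$, and the gradient of $\psi$ otherwise. Each cut leaves at most $1-1/e$ of the volume [5]. After $O(1)$ cuts some point of $W'$ has been removed. This can only happen at a centroid that lies in $K$ and has a smaller value of $\psi$ than the removed point. So the best centroid in $K$ satisfies (8).

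Now compute $x_z$ for all $z$ in a $\sqrt{\theta\eta}$-net of the sphere $|z|=\lambda+1$, chosen with $O(\eta^{-(k-1)/2})$ points. Let $T_0$ be the convex hull of the $x_z$.

Given a unit vector $v$, let $x$ maximize $\langle v,\cdot\rangle$ over $K$. There is $s\ge1$ such that $z'=x+sv$ lies on the sphere. Take a net point $z$ with $|z-z'|^2\le\theta\eta$. By (8),

$$\theta\eta\ge|x_z-z|^2-|x-z|^2=|x_z-x+z'-z|^2-|z'-z|^2+2s\langle v,x-x_z\rangle .$$

Hence $\langle v,x-x_z\rangle\le\theta\eta$. Since $\langle v,x\rangle\ge1$, we obtain $(1-\theta\eta)K\subset T_0\subset K$. Therefore $T_0/(1-\theta\eta)$ satisfies (7) with $\eta/2$ in place of $\eta$.

Stop when $2\eta L(R+1)\le\delta/2$. In the original coordinates every point of $T$ is then within $2\eta(R+1)$ of $K$, so $T\cap Q$ satisfies (6). Summing over the values of $\eta$ gives the stated cost. □

CONSEQUENCE. *Let $\varphi:R^k\to R$ be concave with Lipschitz constant $L\ge1$, and let $Q,\delta$ be as above.*

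*a) With $O((L/\delta)^{k/2})$ evaluations one can find a continuous function within $\delta$ of $\varphi$ on $Q$. The constant depends only on $k,R$.*

*b) The boundary of $Q$ in $R^k$ is a union of at most $2k$ closed sets, on each of which such a function can be found with $O(\delta^{-(k-1)/2})$ evaluations. The constant depends only on $k,L,R$.*

*Proof.* a) Apply Proposition 3 in $R^{k+1}$ to $H(x,s)=s-(\varphi(x)-\varphi(0))/L$ on $Q\times[-R,R]$, with tolerance $\delta/L$. Take the upper boundary of the resulting polytope and undo the normalization.

b) For $k=1$ there are at most two boundary points. For $k\ge2$, sort the inequalities defining $Q$ into $2k$ groups, according to the position and sign of a coefficient of largest modulus. Every boundary point satisfies some inequality with equality.

After permuting coordinates and changing a sign, a group reads $x_k\ge\chi(y)$, where $y=(x_1,\dots,x_{k-1})$ and $\chi$ is a known convex function with Lipschitz constant $\sqrt k$. The corresponding boundary points lie on the graph of $\chi$. Since $\varphi(y,s)-Ls$ is concave and nonincreasing in $s$, the function

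$$y\mapsto\varphi(y,\chi(y))-L\chi(y)$$

is concave. It is Lipschitz, and one evaluation of $\varphi$ gives its value and a supergradient. Apply a) in dimension $k-1$. □

We can now state the method. Tolerances exceeding 1 are understood to be replaced by 1.

ALGORITHM 1 (for $m\le n+1$; test of a level $\tau$).

*Step 1.* In the linear case put $S=\{x\in D:f(x)\le\tau\}$. In the general case obtain $S$ from Proposition 3 with $Q=X$, $H=\max\{h,f-\tau\}$ and $\delta=\varepsilon/2$. If $S$ is empty, the test fails.

*Step 2.* In the linear case let $Y$ be the union of the faces of $S$ of dimension at most $\max\{m-2,0\}$. In the general case let $Y$ be the boundary of $S$ in $R^n$. Approximate $p$ and $q$ within $\varepsilon/4$ on $Y$, and so find $x^0\in Y$ with $g(x^0)\le\min_Yg+\varepsilon$.

*Step 3.* Put $k=m-1$. For each $k$-dimensional face $F$ of $S$ not contained in $Y$ (necessarily $k\ge1$), let

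$$\delta_j=\varepsilon\Big(1+\frac1{3k}\Big)^j,\qquad t_j=k(\varepsilon-\delta_{j+1}).$$

For every $j\ge0$ with $\delta_j\le2\sqrt n$, construct a polytope $T_j$ such that

$$\{x\in F:q(x)\ge t_j\}\subset T_j\subset\{x\in F:q(x)\ge t_j-\delta_j/3\}.$$

If $T_j$ is nonempty, find a vertex $y^j$ of it with $p(y^j)\le\min_{T_j}p+\delta_j/3$.

*Step 4.* Make a trial at $x^0$ and at every $y^j$. The test succeeds if one of these points has $g\le\varepsilon$, and it then returns such a point.

*Remark 2.* Step 3 does not evaluate $p$ at every vertex of $T_j$. It approximates $p$ within $\delta_j/6$ on the boundary of $T_j$ in the affine hull of $F$, by part b) of the Consequence. This suffices because a concave function attains its minimum over a polytope at a vertex.

## 4. COMPLEXITY PROPERTIES

THEOREM 2. *Under (i) and (ii), a deterministic method finds an $\varepsilon$-solution with the following numbers of trials:*

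*a) $O(\min\{(m/\varepsilon)^{n/2},\varepsilon^{-n}\})$, for every $m$;*

*b) $O(\varepsilon^{-(n-1)/2}\log(1/\varepsilon))$, in the general case with $m\le n+1$;*

*c) $O(\varepsilon^{-(m-2)/2}\log(1/\varepsilon))$, in the linear case with $3\le m\le n+1$;*

*d) $O(\log^3(1/\varepsilon))$, in the linear case with $m\le2$.*

*If $\alpha$ is given, the logarithms in b) and c) can be omitted.*

The proof rests on two lemmas.

LEMMA 1. *The test succeeds whenever $\tau\ge\alpha$.*

*Proof.* The polytope $S$ contains an optimal solution of (P), so the point $x^*$ of Proposition 2 has $g(x^*)\le0$. Suppose $g(x^0)>\varepsilon$. Then $x^*\notin Y$, and the face $F$ of Proposition 2 has dimension at least $m-1$. Hence $\dim F=k$ and (5) holds.

Since $g$ is 1-Lipschitz and $X$ has diameter $2\sqrt n$, we have $\varepsilon\le\varepsilon-g(x^*)<2\sqrt n$. Some index $j$ used in Step 3 therefore satisfies

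$$\delta_j\le\varepsilon-g(x^*)<\delta_{j+1}.$$

By (5),

$$0<q(x^*)-t_j=k\big(g(x^*)-\varepsilon+\delta_{j+1}\big)\le k(\delta_{j+1}-\delta_j)=\delta_j/3 .$$

Thus $x^*\in T_j$, and

$$p(y^j)\le p(x^*)+\delta_j/3,\qquad q(y^j)\ge t_j-\delta_j/3\ge q(x^*)-2\delta_j/3 .$$

Subtracting gives $g(y^j)\le g(x^*)+\delta_j\le\varepsilon$. □

LEMMA 2. *A test takes $O(\varepsilon^{-(n-1)/2})$ trials in the general case. In the linear case it takes $O(\varepsilon^{-(m-2)/2})$ trials if $m\ge3$, and $O(\log^2(1/\varepsilon))$ if $m\le2$.*

*Proof.* The Lipschitz constants of $p$ and $q$ are at most $m\le n+1$. By Proposition 3 and Remark 2, each face treated in Step 3 costs $O(\sum_j\Lambda_k(\delta_j))$ trials, including those of Step 4. This is $O(\varepsilon^{-(k-1)/2})$ for $k\ge2$, since the series is geometric, and $O(\log^2(1/\varepsilon))$ for $k=1$.

In the general case, Steps 1 and 2 cost $O(\varepsilon^{-(n-1)/2})$ by Proposition 3 and part b) of the Consequence. Step 3 occurs only for $F=S$ and $k=n$.

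In the linear case, $S$ has at most $2^{\nu+1}$ nonempty faces. By part a) of the Consequence, Step 2 costs $O(\varepsilon^{-(m-2)/2})$ if $m\ge3$. It costs $O(1)$ otherwise. In Step 3 we have $k-1=m-2$. □

*Proof of Theorem 2.* For b), c) and d), start with $\tau_\pm=f(0)\pm\sqrt n$. Then $\tau_-\le\alpha$, and the test succeeds at $\tau_+$. Bisect, moving $\tau_+$ after a success and $\tau_-$ after a failure. Lemma 1 shows that both properties persist. After $O(\log(1/\varepsilon))$ tests we have $\tau_+-\tau_-\le\varepsilon/2$, and the point returned at $\tau_+$ is an $\varepsilon$-solution. If $\alpha$ is given, one test suffices. Lemma 2 gives the bounds.

For a), we find continuous functions $\tilde f,\tilde h,\tilde g$ within $\varepsilon/2$ of $f,h,g$ on $X$. Part a) of the Consequence, applied to $-f,-h,p,q$, does this with $O((m/\varepsilon)^{n/2})$ trials. A grid does it with $O(\varepsilon^{-n})$ trials, since $f,h,g$ are 1-Lipschitz. Any minimizer of $\tilde f$ over $X$ subject to $\tilde h\le\varepsilon/2$ and $\tilde g\le\varepsilon/2$ is an $\varepsilon$-solution. In the linear case we minimize over $D$ itself. □

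## 5. CASE WHERE THE INDEX OF A VIOLATED CONSTRAINT IS KNOWN

We now consider the linear case with different information. An *index trial* at $x$ reports either that $g(x)\le\varepsilon$, or one arbitrarily chosen $i$ with $g_i(x)>\varepsilon$. No values or gradients are supplied. When $g(x)>\varepsilon$, the minimizing $j$ in (1) is such an index.

THEOREM 3. *In the linear case, under (i) and (ii), a deterministic method finds a point $x\in D$ with $g(x)\le\varepsilon$ and $f(x)\le\alpha$ by $O(m^{n+2}\log(1/\varepsilon))$ index trials.*

We use the principle from learning theory that short certificates make a halving strategy possible [6]. The certificates come from the usual nerve construction of topology. In the next two lemmas $S$ is a polytope defined by at most $\nu+1$ inequalities, and $M=m+\nu+1$.

LEMMA 3. *If open convex sets $K_1,\dots,K_m$ cover $S$, there are sets $V_i\subset K_i$, each with at most $M^n$ points, whose convex hulls cover $S$.*

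*Proof.* We may suppose the $K_i$ bounded. Append to the list the open halfspaces in which the defining inequalities of $S$ fail. We obtain at most $M$ open convex sets covering $R^n$.

Call a nonempty index set $I$ *admissible* if the $K_i$, $i\in I$, have a common point. For each admissible $I$ with $|I|\le n+1$, select such a point and put it in every $V_i$, $i\in I$. Then $|V_i|\le M^n$. By Helly's theorem, for every admissible $I$ there is a point $w_I$ common to the sets $\operatorname{conv}V_i$, $i\in I$.

Let $\mu_i(x)$ be the distance from $x$ to the complement of $K_i$, and let $\mu=\max_i\mu_i>0$. Define

$$\Phi(x)=\frac1{\mu(x)}\int_0^{\mu(x)}w_{\{i:\ \mu_i(x)>s\}}\,ds .$$

The map $\Phi$ is continuous, since the coefficient of $w_I$ is the positive part of $(\min_{i\in I}\mu_i-\max_{i\notin I}\mu_i)/\mu$, an empty maximum being zero. If $\mu_i(x)=\mu(x)$, then $x\in K_i$ and $\Phi(x)\in\operatorname{conv}V_i\subset K_i$.

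Fix $x^0\in S$. On a sufficiently large sphere the maximizing index belongs to one of the halfspaces, so the segment $[x,\Phi(x)]$ misses $x^0$. By homotopy invariance of the Brouwer degree, $x^0$ is a value of $\Phi$. Hence $x^0\in\operatorname{conv}V_i$ for some $i$, and $i\le m$ because $x^0\in S$. □

LEMMA 4. *Let $\mathcal H$ be a finite nonempty family of systems $l=(l_1,\dots,l_m)$ of affine functions, such that for each of them the inequalities $l_i\le0$ have a common solution in $S$. Put $\beta=1/((n+1)mM^n)$. Then there is $y\in S$ such that, for every $i$, at least a fraction $\beta$ of the systems satisfy $l_i(y)\le0$.*

*Proof.* Let $U_i$ be the open set of points $y\in R^n$ at which this fraction is less than $\beta$. If the assertion fails, the $U_i$ cover $S$. Apply Lemma 3 to their convex hulls. By Carathéodory's theorem there are sets $V_i'\subset U_i$, with at most $1/\beta$ points in all, whose convex hulls cover $S$.

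For each $v\in V_i'$, less than a fraction $\beta$ of the systems have $l_i(v)\le0$. Some system therefore has $l_i>0$ on $V_i'$, hence on $\operatorname{conv}V_i'$, for every $i$. This system has no solution in $S$, a contradiction. □

ALGORITHM 2.

*Initialization.* Let $\mathcal H$ consist of all systems that have a solution in $D$ and whose coefficients are multiples of $\varepsilon/(n+1)$ of modulus at most $n+1$. For $l\in\mathcal H$ put

$$\alpha(l)=\min\{f(x):x\in D,\ l_i(x)\le0\ \text{for all } i\}.$$

*Iteration.* Let $\tau$ be a median of the numbers $\alpha(l)$, $l\in\mathcal H$. Apply Lemma 4 to $S=\{x\in D:f(x)\le\tau\}$ and the systems with $\alpha(l)\le\tau$. Make an index trial at the resulting point $y$.

If an index $i$ is reported, delete all systems with $l_i(y)\le0$. Otherwise record $y$ and delete all systems with $\alpha(l)\ge\tau$. When $\mathcal H$ is empty, return the recorded point with the smallest value of $f$.

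*Proof of Theorem 3.* Initially $\log|\mathcal H|=O(m\log(1/\varepsilon))$. Each iteration deletes at least a fraction $\beta/2$ of the remaining systems, which gives the stated number of trials.

Let $x^*$ be an optimal solution of (P), and let $b_i$ be a supergradient of $g_i$ at $x^*$. Then $g_i(x)\le\langle b_i,x-x^*\rangle$. Round the coefficients of $\langle b_i,x-x^*\rangle-\varepsilon/2$ to the nearest multiples of $\varepsilon/(n+1)$. This changes the function by at most $\varepsilon/2$ on $X$, and gives a system $l^*$ with

$$l_i^*(x^*)\le0,\qquad l_i^*(x)\ge g_i(x)-\varepsilon\quad(x\in X).$$

The first inequality shows that $l^*$ belongs to the initial family and that $\alpha(l^*)\le\alpha$. The second shows that a reported index never deletes $l^*$. So $l^*$ is deleted when a point $y$ is recorded, and then $f(y)\le\tau\le\alpha(l^*)\le\alpha$. □

## 6. DISCUSSION

1) Theorem 1 applies to the algorithms of [10] and [11] for the converted problem, whenever their line searches and vertex comparisons are carried out by evaluations. It applies equally to any variant with deeper cuts or another selection rule. By Remark 1, assuming stability does not remove the bound in part a). For $m\ge\max\{n+2,1/\varepsilon\}$, no such variant has a better worst-case order than a grid search.

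2) The loss comes from the merging. Theorem 3 shows this in the linear case. In the general case, suppose that the $g_i$ can be evaluated separately. Proposition 3 gives polytopes $T_i$ lying between $\{x\in X:g_i\ge\varepsilon\}$ and $\{x\in X:g_i\ge\varepsilon/2\}$. Every feasible point lies outside all the $T_i$, and every point of $X$ outside them has $g<\varepsilon$. With Step 1 of Algorithm 1 and bisection, this gives the exponent $(n-1)/2$ for every fixed $m$. The example in Theorem 1 b), where all the $g_i$ coincide, shows that it cannot be lowered.

3) Other weighted sums do not repair the loss. Suppose that a trial reports $g$ and $s$ fixed linear combinations of the $g_i$, where $m\ge s+2$. Then $c\,\varepsilon^{-d/2}$ trials are still needed in the linear case, with $d=\min\{m-s-1,n\}$.

To see this, let $w_i\in R^s$ be the vector of coefficients of $g_i$. Among these vectors choose a basis $\{w_j:j\in J\}$ of their span with the largest volume. By Cramer's rule, $w_i=\sum_{j\in J}c_{ji}w_j$ with $|c_{ji}|\le1$. Number the constraints so that $1,\dots,d+1$ are not in $J$, and take $\kappa=1/(4(n+2)^3)$. Keep the first $d+1$ functions of (3), put

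$$g_j=u-5\varepsilon-\sum_{i=1}^{d+1}(\Gamma_i-c_{ji}\gamma_i)\qquad(j\in J),$$

and let the remaining functions equal $u-5\varepsilon$. Each $\Gamma_i-c_{ji}\gamma_i$ is convex and nonnegative, so (i) and (4) hold as before. The $\gamma_i$ cancel from all $s$ combinations, and the rest of the proof is unchanged.

4) For $m\le n+1$ and unknown $\alpha$, we have not decided whether the logarithm in Theorem 2 b), c) is necessary. Our upper bounds count trials only, and the auxiliary computations, especially in Algorithm 2, are expensive.

## APPENDIX

### ILLUSTRATIVE EXAMPLE

Take $n=2$ and $m=3$ in (3). Then

$$g_1=u-\gamma(\rho+x_1-z),\qquad g_2=u-\gamma(\rho-x_1+z),$$

and $g_3$ makes the sum equal to $3u-5\varepsilon-\Gamma(x_1)-\Gamma(-x_1)$.

On the line $x_2=0$, a point with $x_1<z-\rho$ violates only the first constraint, and a point with $x_1>z+\rho$ violates only the second. The index tells on which side $z$ lies, so bisection locates it.

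At both kinds of points, however, $g=3\varepsilon$ and the sum is independent of $z$. A method working with $p$ and $q$ must try the possible positions of the strip $|x_1-z|\le\rho$ one at a time, and there are of the order of $\varepsilon^{-1/2}$ of them.
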